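# Strategic Classification with Unknown Manipulations: An Order or a Dimension Bound Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic batch learning, a learner receives one labeled sample and afterwards sees only unlabeled data, manipulated in response to the classifiers it publishes. Lechner, Urner and Ben-David (2023) proved that VC classes are agnostically learnable in this model under two joint assumptions: the candidate manipulation graphs are totally ordered, and the manipulation loss class has finite VC-dimension. We show that an improper learner can do without either one. Under the order alone, we attain the optimal sample complexity and, up to an additive constant, the optimal number of rounds. Under the dimension bound alone, learning remains possible provided that agents respond to the current classifier rather than to earlier rounds. The unlabeled data needed then grows exponentially with the VC-dimension. For such agents we also obtain twice the optimal loss with no knowledge of the graph at all, and we show that no factor below $\sqrt2$ is possible.

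## 1. Introduction

Suppose a lender announces its approval rule every quarter. It owns an archive of old applications together with their repayment outcomes. New applicants read the rule and, where they can, adjust their files to satisfy it. The lender does not know which adjustments are within their reach, and it will not learn for years who repays. It has to improve its rule from the archive and the adjusted applications alone.

Lechner, Urner and Ben-David (2023), henceforth LUB, formalized this task as *strategic batch learning*. The feasible adjustments form an unknown graph from a known class $\mathcal G$, and the learner competes with a hypothesis class $\mathcal H$ of VC-dimension $d$. Their main result, Theorem 3.11, has two hypotheses:

- **Order:** $\mathcal G$ is totally ordered with respect to $\mathcal H$.
- **Dimension:** the manipulation loss class of $\mathcal G\times\mathcal H$ has finite VC-dimension $d_1$.

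Under both, they reach excess loss $\epsilon$ with probability $1-\delta$ in $O(\log(1/\epsilon))$ rounds, each with a sample of size
$$O\!\left(\frac{(d+d_1)\log(d+d_1)+\log\frac1{\delta\epsilon}}{\epsilon^2}\right).$$

Both hypotheses are restrictive. The first typically fails once two features have separate unknown costs. The second can fail with $d=1$ and a single graph. We study what can be learned when either hypothesis, or both, is removed.

### 1.1. Related Work

Strategic classification was introduced by Hardt et al. (2016). We use manipulation graphs (Zhang & Conitzer, 2021) and the strategic loss (Lechner & Urner, 2022). The closest work is LUB, from which we take the protocol and the idea of a binary search over maximal graphs. Their Theorem 4.2 dispenses with $d_1$, but it retains the order and covers only the realizable case.

Other work on unknown manipulations uses labeled feedback and a different loss (Shao et al., 2023; Ahmadi et al., 2024; Cohen et al., 2024). The PAC bounds of Cohen et al. concern finite graph classes of bounded degree, with features observed both before and after manipulation. In adversarial robustness, Montasser et al. (2021) handle arbitrary unknown perturbations given an attack oracle and finite Littlestone dimension. Lechner, Pathak and Urner (2023) go beyond Littlestone classes by restricting the perturbation types. We assume no oracle, degree bound or Littlestone bound.

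For a *known* perturbation map, VC classes are improperly learnable (Montasser et al., 2019), and the sample complexity is linear in $d$ (Montasser, 2026; Hanneke & Shaeiri, 2026). Hanneke and Shaeiri obtain the optimal agnostic rate, and their learner is a subroutine in Section 3.

Section 4 measures progress by a distribution-dependent complexity of the version space. This is inspired by the shattering probabilities that Goel et al. (2023) use for prediction with abstentions. See Yu and Blanchard (2026) for that problem with an unknown distribution. We also borrow distribution-dependent covers (Benedek & Itai, 1991), sampling in the dual class (Moran & Yehudayoff, 2016), and the orthogonality argument behind statistical query lower bounds (Blum et al., 1994).

### 1.2. Overview of our results

Write $\mathrm{opt}$ for the best strategic loss in $\mathcal H$.

In Section 3 we remove the dimension hypothesis. Loss $\mathrm{opt}+\epsilon$ is reached in $\lceil\log_2(2/\epsilon)\rceil$ rounds from $O((d+\log(1/\delta))/\epsilon^2)$ points in total (Theorem 3.1). This matches the optimal rate for a known graph. The number of rounds is optimal up to an additive constant (Theorem 3.4).

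In Section 4 we remove the order. We give a procedure that uses no information about the graph and publishes a finite list of classifiers, one of which is nearly optimal. Selecting from this list gives loss $\mathrm{opt}+\epsilon$ whenever $d_1<\infty$, and $2\,\mathrm{opt}+\epsilon$ for a completely arbitrary graph (Theorem 4.3). In the realizable case, $O(d^2\log^2(1/\epsilon))$ rounds suffice for every graph at constant confidence (Corollary 4.4). The general procedure uses $(1/\epsilon)^{O(d)}$ unlabeled points, and $(1/\epsilon)^{\Omega(d)}$ are necessary (Theorem 4.5). Without both hypotheses, loss $\mathrm{opt}+\epsilon$ is unattainable (Theorem 4.6).

Our learners are improper, which is unavoidable for Theorem 3.1 by Observation 4.1 of LUB. We make no claim of computational efficiency. The upper bounds of Section 4 assume memoryless agents (Definition 2.2), an assumption that LUB do not make and Section 3 does not need.

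## 2. Setup

**Basic learning theoretic notions.** Let $P$ be an unknown distribution over $\mathcal X\times\{0,1\}$ with marginal $P_{\mathcal X}$. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension $1\le d<\infty$. A classifier $f$ *accepts* $x$ if $f(x)=1$ and *rejects* it otherwise. Throughout, $\epsilon,\delta\in(0,1/2]$, and $c$ is a sufficiently large universal constant. As is customary, all sets and functions that occur are taken to be measurable.

**Strategic classification.** For a directed graph $g$ on $\mathcal X$, let $N_g(x)$ consist of $x$ and its out-neighbors. Put
$$f^g(x)=\max_{z\in N_g(x)}f(z).$$
The *strategic loss* is given by $\ell^g(f,x,1)=1-f(x)$ and $\ell^g(f,x,0)=f^g(x)$. We denote its expectation by $L^g(f)$ and its average over a sample $S$ by $L_S^g(f)$. The true graph is $g^*$, and $\mathrm{opt}=\inf_{h\in\mathcal H}L^{g^*}(h)$.

The *manipulation loss* of $h$ under $g$ is $h^g-h$, and
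$$d_1=\mathrm{VC}\big(\{h^g-h:\ g\in\mathcal G,\ h\in\mathcal H\}\big).$$
We write $g\preceq_{\mathcal H}g'$ if $h^g\le h^{g'}$ for all $h\in\mathcal H$. The class $\mathcal G$ is *totally ordered with respect to $\mathcal H$* if any two of its members are comparable. These definitions are equivalent to those of LUB.

**Definition 2.1 (Batch protocol).** The learner first receives an i.i.d. labeled sample from $P$. In each of $T$ rounds it publishes a classifier $f$, fresh agents $x_1,\dots,x_m$ are drawn from $P_{\mathcal X}$, and the learner sees a *batch* $z_1,\dots,z_m$. If $f(x_i)=0$ and $f^{g^*}(x_i)=1$, then $z_i$ is an arbitrary accepted point of $N_{g^*}(x_i)$. Otherwise $z_i=x_i$. Batch sizes are fixed in advance and may vary between rounds. Finally the learner outputs a classifier.

Publishing the constant $0$ produces a *clean* sample, that is, an unmanipulated sample from $P_{\mathcal X}$.

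**Definition 2.2 (Memoryless agents).** The agents are *memoryless* if each round has a rule, fixed before the interaction, that chooses the destinations from $f$, $(x_1,\dots,x_m)$ and fresh randomness.

These rules are unknown to the learner. They may differ between rounds and may depend on $P$, on $g^*$ and on the learning algorithm. The definition covers best responses with fixed or random tie-breaking. It parallels the distribution maps of performative prediction (Perdomo et al., 2020).

Both of our learners evaluate a classifier by looking at the agents it ends up rejecting.

**Observation 2.3.**

(a) *Suppose $f$ is published and $Q\subseteq\mathcal X$. Then $f(z_i)=0$ and $z_i\in Q$ if and only if $f^{g^*}(x_i)=0$ and $x_i\in Q$.*

(b) *For all classifiers $f,h$ and every graph $g$,*
$$L^{g^*}(f)\le U(f,g,h):=L^g(h)+P(h=1,f=0)+P(h^g=0,f^{g^*}=1).$$

## 3. Batch Learning for Totally Ordered Graph Classes

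We begin with ordered classes, where $d_1$ may be infinite and the choice of destinations is unrestricted.

**Theorem 3.1.** *Let $\mathcal G$ be totally ordered with respect to $\mathcal H$, and let $g^*\in\mathcal G$. With probability at least $1-\delta$, Algorithm 1 outputs a classifier of strategic loss at most $\mathrm{opt}+\epsilon$. It uses*

- *$\lceil\log_2(2/\epsilon)\rceil$ rounds,*
- *$O((d+\log(1/\delta))/\epsilon^2)$ labeled examples, and*
- *$O(\log(1/\delta)/\epsilon^2)$ unlabeled points over all rounds together.*

The order $\preceq_{\mathcal H}$ need not extend to improper classifiers. We therefore replace each $g$ by the graph $\bar g$ with
$$N_{\bar g}(x)=\{z:\ h(z)\le h^g(x)\text{ for all }h\in\mathcal H\}.$$
These graphs are nested, and $\bar g$ gives each $h\in\mathcal H$ the same loss as $g$ does (Appendix A).

Let $\bar{\mathcal H}$ be the closure of $\mathcal H$ in the product topology. It is compact and has the same patterns as $\mathcal H$ on finite sets, so its VC-dimension is $d$. For a graph $\gamma$, put $\mathrm{opt}_S(\gamma)=\min_{h\in\bar{\mathcal H}}L_S^\gamma(h)$.

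The next lemma is a variant of the result of Hanneke and Shaeiri (2026). We include a proof because we need the strategic loss and an empirical benchmark.

**Lemma 3.2.** *For every fixed graph $\gamma$ there is a learner that, given independent $S,S'\sim P^n$, outputs $f$ such that, for each $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$L^\gamma(f)\le\mathrm{opt}_S(\gamma)+O\Big(\sqrt{(d+\log(1/\beta))/n}\Big).$$

**Algorithm 1: Bisection on the loss**

Set $T=\lceil\log_2(2/\epsilon)\rceil$, $a=0$ and $b=1$, and pick any $f^\circ\in\mathcal H$. For $t=1,\dots,T$:

1. Set $\lambda=\frac{a+b}2$, $\eta=\frac{\epsilon}{64}(\frac32)^{T-t}$ and $\beta=\delta\,2^{-(T-t+1)}$. Take four unused labeled samples $S_1,\dots,S_4$, each of size $\lceil c(d+\log(1/\beta))/\eta^2\rceil$.
2. Let $\Gamma=\{g\in\mathcal G:\mathrm{opt}_{S_1}(\bar g)\le\lambda+\eta\}$. If $\Gamma=\emptyset$, publish $f^\circ$, set $a\leftarrow\lambda$ and go to the next round. Otherwise let $\hat g=\bigcup_{g\in\Gamma}\bar g$.
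3. Obtain $f$ by applying Lemma 3.2 to $\hat g$ and $(S_2,S_3)$. Let $Q=\{x:f^{\hat g}(x)=0\}$.
4. Publish $f$ and receive a batch of size $\lceil c\log(1/\beta)/\eta^2\rceil$. The round *succeeds* if the fraction of the batch in $Q$ is at least the fraction of $S_4$ in $Q$ minus $2\eta$.
5. On success set $f^\circ\leftarrow f$ and $b\leftarrow\lambda+8\eta$. Otherwise set $a\leftarrow\lambda$.

Output $f^\circ$.

Each round guesses a loss level and defends against all graphs under which that level looks attainable. It then checks whether the agents in $Q$ did stay where they were. Errors made in early rounds are halved repeatedly, so those rounds can use small samples. This is why the number of rounds does not enter the sample bound.

The same search improves the bounds of LUB in their own setting. Like their algorithm, the proper version presupposes that maximal graphs exist.

**Observation 3.3.** *Suppose in addition that $d_1<\infty$ and that every nonempty set of the form $\{g\in\mathcal G:\min_{h\in\mathcal H}L_S^g(h)\le u\}$ has a $\preceq_{\mathcal H}$-largest element. Then Theorem 3.1 holds for a proper learner, with $d+d_1$ in place of $d$.*

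The labeled sample size in Theorem 3.1 is optimal. For the edgeless graph the problem is ordinary agnostic learning, and the lower bound $\Omega((d+\log(1/\delta))/\epsilon^2)$ for small $\epsilon,\delta$ holds with a known marginal (Shalev-Shwartz & Ben-David, 2014, Section 28.2). The number of rounds cannot be improved either, beyond an additive constant.

**Theorem 3.4.** *For every $\epsilon\le1/4$ there are $\mathcal H$, a totally ordered $\mathcal G$ with $d,d_1\le1$, and a known $P$ with the following property. Any learner that guarantees loss $\mathrm{opt}+\epsilon$ with probability $1/2$ needs at least $\log_2(1/\epsilon)-4$ rounds, whatever its sample sizes.*

## 4. Batch Learning without an Order

### 4.1. Classes of Small Diameter

Without an order there is no maximal graph to defend against. We instead let the observed destinations eliminate hypotheses, with the following goal.

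**Definition 4.1.** A classifier $f$ *$\eta$-dominates* $h$ if
$$P(h=1,f=0)\le\eta\qquad\text{and}\qquad P(h^{g^*}=0,f^{g^*}=1)\le\eta.$$

By Observation 2.3(b), this implies $L^{g^*}(f)\le L^{g^*}(h)+2\eta$.

We first treat a set of hypotheses that nearly agree under $P_{\mathcal X}$. Their strategic losses may still be far apart, since a single accepted point of probability zero can attract every agent.

A *block* is a tuple $B\in\mathcal X^n$. It partitions a nonempty $V\subseteq\mathcal H$ into *cells* of hypotheses that agree on $B$. Let $\#(V,B)$ be the number of cells. Let $\psi_{V,B}(z)$ be the fraction of cells that contain some hypothesis rejecting $z$.

For $\eta,\beta\in(0,1/2]$ set
$$\theta=\frac\eta{16},\qquad \rho=\frac{\eta^2}{512},\qquad n=\Big\lceil\frac{2d}\rho\Big\rceil,\qquad m=\Big\lceil\frac{24}\eta\Big\rceil,\qquad r=\Big\lceil\frac{c\,2^d}{\eta^2}\Big\rceil,$$
$$J=\lfloor d\log_2(en/d)\rfloor+1,\qquad k=\lceil c(d\log(1/\eta)+\log(J/\beta))\rceil.$$

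**Algorithm 2: Explore$(V_0,\eta,\beta)$**

Set $V=V_0$. Repeat the following *phase* $J$ times.

1. In each of $k$ rounds, take $r$ unused clean blocks $B_1,\dots,B_r$, publish
$$f(z)=\mathbf 1\Big[\tfrac1r\textstyle\sum_{l=1}^r\psi_{V,B_l}(z)\le\theta\Big],$$
and receive a batch $z_1,\dots,z_m$.
2. Say that $h$ *passes* a round if at least $\eta m/2$ indices $i$ satisfy $f(z_i)=1$ and $h(z_i)=0$.
3. Replace $V$ by the set $V'$ of its members that pass at least $3k/4$ of these rounds.

If $V$ becomes empty, publish $0$ in all remaining rounds.

**Lemma 4.2.** *Let $g^*$ be any graph and let the agents be memoryless. Fix $h^*\in V_0$, and suppose that $P(h\ne h^*)\le\rho$ for all $h\in V_0$. With probability at least $1-\beta$, one of the $Jk$ classifiers published by Algorithm 2 $\eta$-dominates $h^*$.*

The idea is as follows. A random point splits few cells, so $f$ accepts almost all the mass that $h^*$ accepts. If $f$ still fails to dominate $h^*$, many agents end at points that $h^*$ rejects, and $h^*$ survives. But few cells reject any given accepted point. Hence the potential
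$$\Phi(V)=\mathbb E_{B\sim P_{\mathcal X}^n}\log_2\#(V,B)$$
drops by at least one per phase, and it starts below $J$.

### 4.2. General VC-Classes

We now cover $\mathcal H$ by sets of small diameter, explore each of them, and output the published classifier with the best estimated certificate $U$. The class $\mathcal G$ is used only in this last step, and it need not contain the true graph.

**Theorem 4.3.** *Let $\mathcal G$ be any nonempty graph class with $d_1<\infty$. There is a learner that, for every $P$, every graph $g^*$ and all memoryless agents, outputs with probability at least $1-\delta$ a classifier $f$ with*
$$L^{g^*}(f)\le\inf_{g\in\mathcal G,\,h\in\mathcal H}\Big[L^g(h)+P(h^g=0,h^{g^*}=1)\Big]+\epsilon.\tag{1}$$
*It uses $O((d+d_1+\log(1/\delta))/\epsilon^2)$ labeled examples, $(1/\epsilon)^{O(d)}\log(1/\delta)$ rounds, and $(1/\epsilon)^{O(d)}(d_1+\log(1/\delta))\log(1/\delta)$ unlabeled points. In particular:*

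(a) *If $g^*\in\mathcal G$, then $L^{g^*}(f)\le\mathrm{opt}+\epsilon$.*

(b) *If the learner is run with $\mathcal G$ consisting of the edgeless graph, so that $d_1=0$, then $L^{g^*}(f)\le2\,\mathrm{opt}+\epsilon$ for every graph $g^*$.*

In the realizable case the labels identify a single set to explore.

**Corollary 4.4.** *Suppose that $\mathrm{opt}=0$ and the agents are memoryless. With no knowledge of $g^*$, loss $\epsilon$ can be reached with probability $1-\delta$ in*
$$O\big(d\log(1/\epsilon)\,(d\log(1/\epsilon)+\log(1/\delta))\big)$$
*rounds. This uses $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon^2)$ labeled examples and $2^d\,\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ unlabeled points.*

### 4.3. Lower Bounds

For constant $d_1$ and $\delta$, the amount of unlabeled data in Theorem 4.3(a) is optimal up to the constant in the exponent.

**Theorem 4.5.** *For $d\ge2$ and $\epsilon\le2^{-12}$ there are $\mathcal H$ of VC-dimension at most $d$, $\mathcal G$ with $d_1\le1$, and a known $P$ with the following property. Any learner that guarantees loss $\mathrm{opt}+\epsilon$ with probability $1/2$, for all $g^*\in\mathcal G$ and all memoryless agents, needs more than $\frac14(32\epsilon)^{-d/2}$ unlabeled points in total.*

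Finally, the two hypotheses cannot be dropped together.

**Theorem 4.6.** *There is a class of two hypotheses such that, for every $1\le\kappa<\sqrt2$ and some $\epsilon>0$, no batch learner guarantees loss $\kappa\,\mathrm{opt}+\epsilon$ with probability $2/3$ for all distributions, graphs and memoryless agents.*

Three questions remain open. We do not know the best factor between $\sqrt2$ and $2$, whether memorylessness is needed, or whether larger batches can reduce the number of rounds in Theorem 4.3 to a polynomial.

## 5. Ethics discussion

Our guarantees concern the final classifier. Rules published during exploration may be poor, and real applicants would bear their cost. The strategic loss is also a population average, which can conceal unequal burdens across groups. A deployment would have to address both points separately.

## A. Note on maximal graphs

The graph $\hat g$ in Algorithm 1 depends on the data and need not belong to $\mathcal G$. The following claim deals with both issues. Part (ii) is a compactness form of the ultrafilter argument of LUB. We compare graphs through their neighborhoods $N_g(x)$. Let $\mathcal U$ be the family of unions of nonempty subfamilies of $\{\bar g:g\in\mathcal G\}$.

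**Claim A.1.** *Let $\mathcal G$ be totally ordered with respect to $\mathcal H$.*

(i) *We have $g\subseteq\bar g$, and $h^{\bar g}=h^g$ for all $h\in\mathcal H$. The family $\mathcal U$ is a chain under inclusion.*

(ii) *If $\Gamma\subseteq\mathcal G$ is nonempty and $\mathrm{opt}_S(\bar g)\le u$ for all $g\in\Gamma$, then $\mathrm{opt}_S(\bigcup_{g\in\Gamma}\bar g)\le u$.*

(iii) *Fix $u$ and $\eta>0$, and let $S,S'\sim P^n$ be independent. With probability at least $1-2e^{-2n\eta^2}$, every $\gamma\in\mathcal U$ with $\mathrm{opt}_S(\gamma)\le u$ satisfies $\mathrm{opt}_{S'}(\gamma)\le u+2\eta$.*

*Proof.* (i) The definition gives $N_g(x)\subseteq N_{\bar g}(x)$ and $h^{\bar g}\le h^g$, hence $h^{\bar g}=h^g$. It also shows that $g\preceq_{\mathcal H}g'$ implies $\bar g\subseteq\bar g'$. Now take two subfamilies. Either each member of the first lies in a member of the second, or some member of the first contains all members of the second. In both cases their unions are comparable.

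(ii) For a fixed example, zero loss is an intersection of conditions on single coordinates, so it is a closed condition. The sets $\{h\in\bar{\mathcal H}:L_S^{\bar g}(h)\le u\}$, for $g\in\Gamma$, are therefore closed, nonempty and nested. By compactness they have a common element $h$.

Every example that $h$ loses under the union is lost under some $\bar g$ with $g\in\Gamma$. Since $S$ is finite and the graphs are nested, a single $\bar g$ accounts for all these examples. So the empirical loss of $h$ under the union is at most $u$.

(iii) Condition on the $n$ unordered pairs formed by the $i$-th examples of $S$ and $S'$. The remaining randomness consists of $n$ fair coins. For each $\gamma$, the variables $\mathrm{opt}_S(\gamma)$ and $\mathrm{opt}_{S'}(\gamma)$ have a common mean $\mu(\gamma)$, and each coin changes them by at most $1/n$. By the bounded differences inequality, each of the events
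$$\{\mathrm{opt}_S(\gamma)\le u\}\ \text{ with }\mu(\gamma)>u+\eta,\qquad \{\mathrm{opt}_{S'}(\gamma)>u+2\eta\}\ \text{ with }\mu(\gamma)\le u+\eta$$
has probability at most $e^{-2n\eta^2}$.

Empirical optima are monotone in $\gamma$, so each of these two families of events is nested. On a finite probability space, the union of a nonempty nested family is one of its members. The conclusion holds outside the two unions. □

## B. Proofs

We use the following standard facts about a binary class $\mathcal A$ of VC-dimension at most $D\ge1$.

- **(F1)** On $n\ge D$ points, $\mathcal A$ has at most $(en/D)^D$ patterns (Sauer's lemma). Hence a fixed Boolean combination of boundedly many such classes has VC-dimension $O(D)$.
- **(F2)** For fixed points $w_i$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_{a\in\mathcal A}|\sum_{i\le n}\sigma_ia(w_i)|=O(\sqrt{Dn})$. For independent random $w_i$, the deviation $\sup_a|\frac1n\sum_i(a(w_i)-\mathbb Ea(w_i))|$ has mean $O(\sqrt{D/n})$, and it is $O(\sqrt{(D+\log(1/\beta))/n})$ with probability $1-\beta$. See Boucheron et al. (2005, Section 3). The deviation bounds follow from the first by symmetrization and bounded differences, neither of which needs identical distributions.
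- **(F3)** If $\mathcal A\subseteq\{0,1\}^n$, at most $D|\mathcal A|$ unordered pairs of its members differ in exactly one coordinate (Haussler et al., 1994).
- **(F4)** Under any distribution and for $0<\tau\le1$, at most $e(D+1)(2e/\tau)^D$ balls of radius $\tau$ in disagreement probability cover $\mathcal A$ (Haussler, 1995).
- **(F5)** The dual class of $\mathcal A$ has VC-dimension below $2^{D+1}$ (Assouad, 1983).

**Proof of Observation 2.3.** The protocol gives $f(z_i)=f^{g^*}(x_i)$, and $z_i=x_i$ when this value is $0$. This proves (a). For (b), apply
$$1-f\le1-h+\mathbf 1[h=1,f=0]$$
to positive examples and
$$f^{g^*}\le h^g+\mathbf 1[h^g=0,f^{g^*}=1]$$
to negative examples. □

### B.1. Totally Ordered Graph Classes

**Proof of Lemma 3.2.** We follow the binomial bagging method of Hanneke and Shaeiri (2026), which uses the martingale technique of Aden-Ali et al. (2023).

For $F:\mathcal X\to[0,1]$ with finite range, put
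$$\ell(F,(x,1))=1-F(x),\qquad\ell(F,(x,0))=\max_{z\in N_\gamma(x)}F(z).$$
This loss is convex in $F$ and extends $\ell^\gamma$. Write $L(F)$ for its expectation.

For a multiset $I$ of examples, let $\Lambda(I)=\min_{h\in\bar{\mathcal H}}\sum_{e\in I}\ell(h,e)$, and fix a minimizer $h_I$ that depends only on the multiset. Given $Z=\{e_1,\dots,e_t\}$, let $I$ retain each element independently with probability $1/2$. Put
$$F_Z=\mathbb E_Ih_I,\qquad W(Z)=2\,\mathbb E_I\Lambda(I).$$
Comparing $h_I$ with $h_Z$ shows that $W(Z)\le\Lambda(Z)$. Moreover,
$$W(Z)-W(Z-e_i)=\mathbb E[\Lambda(I)-\Lambda(I-e_i)\mid i\in I]\ge\mathbb E[\ell(h_I,e_i)\mid i\in I],$$
and this difference lies in $[0,1]$.

Write $e_i=(x_i,y_i)$. If $y_i=1$, let $z_i=x_i$. Otherwise let $z_i$ maximize $F_{Z-e_i}$ over $N_\gamma(x_i)$. Put $a_i(h)=\mathbf 1[h(z_i)\ne y_i]$. Then $a_i(h)\le\ell(h,e_i)$ and
$$\ell(F_{Z-e_i},e_i)=\mathbb E[a_i(h_I)\mid i\notin I].$$
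Let $\sigma_i=1$ for $i\notin I$ and $\sigma_i=-1$ otherwise. The points $z_i$ do not depend on $I$, so (F2) gives
$$\sum_{i=1}^t\big[\ell(F_{Z-e_i},e_i)-W(Z)+W(Z-e_i)\big]\le2\,\mathbb E\sum_{i=1}^t\sigma_ia_i(h_I)=O(\sqrt{dt}).\tag{2}$$

Now let $Z_t$ be the multiset of the first $t$ examples of $S=(e_1,\dots,e_n)$, and put
$$\Delta_t=\ell(F_{Z_{t-1}},e_t)-W(Z_t)+W(Z_{t-1})\in[-1,1].$$
The data $(Z_t,e_{t+1},\dots,e_n)$ determine $\Delta_{t+1},\dots,\Delta_n$. Given these data, $e_t$ is uniform in $Z_t$, so by (2) the conditional mean of $\Delta_t$ is at most $O(\sqrt{d/t})$.

Apply Azuma's inequality to the centered $\Delta_t$ in reverse order, and to $L(F_{Z_{t-1}})-\ell(F_{Z_{t-1}},e_t)$ in forward order. With probability $1-\beta/2$,
$$\sum_{t=1}^nL(F_{Z_{t-1}})\le W(Z_n)+O\big(\sqrt{n(d+\log(1/\beta))}\big).$$
We have $W(Z_n)\le n\,\mathrm{opt}_S(\gamma)$. By convexity, $F=\frac1n\sum_tF_{Z_{t-1}}$ satisfies the bound of the lemma.

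It remains to round $F$. For $f_\tau=\mathbf 1[F>\tau]$ we have $\int_0^1L^\gamma(f_\tau)\,d\tau=L(F)$. On examples with the same label, the losses of $f_\tau$ are monotone in $\tau$ in the same direction. Their loss class therefore has VC-dimension at most $2$. Choose $\tau$ to minimize the loss on $S'$, and apply (F2) with failure probability $\beta/2$. □

**Proof of Theorem 3.1.** Since $Q\subseteq f^{-1}(0)$, Observation 2.3(a) shows that the batch points in $Q$ are exactly the agents with $x\in Q$ and $f^{g^*}(x)=0$. In particular, the run does not depend on the choice of destinations.

Condition on the data used before a given round. With probability at least $1-\beta$, all of the following hold.

1. If $\mathrm{opt}\le\lambda$, then $g^*\in\Gamma$. This follows from Claim A.1(i) and Hoeffding's inequality for a fixed $h\in\mathcal H$ with $L^{g^*}(h)\le\lambda+\eta/2$.
2. If $\Gamma\ne\emptyset$, then $L^{\hat g}(f)\le\lambda+4\eta$. Indeed, Claim A.1(ii) gives $\mathrm{opt}_{S_1}(\hat g)\le\lambda+\eta$, and (iii) gives $\mathrm{opt}_{S_2}(\hat g)\le\lambda+3\eta$. Lemma 3.2 applies conditionally on $S_1$.
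3. If $\Gamma\neq\emptyset$, the two fractions in Step 4 are within $\eta$ of $P(x\in Q,f^{g^*}=0)$ and $P(x\in Q)$, respectively. This is Hoeffding's inequality again.

Suppose that $\mathrm{opt}\le\lambda$. Then $g^*\subseteq\hat g$, so $f^{g^*}$ vanishes on $Q$, and the round succeeds by item 3.

Conversely, if the round succeeds, item 3 gives $P(x\in Q,f^{g^*}=1)\le4\eta$. Hence
$$L^{g^*}(f)\le U(f,\hat g,f)\le\lambda+8\eta.$$

The failure probabilities sum to at most $\delta$. Outside these failures, $a\le\mathrm{opt}$ and $L^{g^*}(f^\circ)\le b$ hold throughout. Each round replaces $b-a$ by at most $(b-a)/2+8\eta$, so at the end
$$b-a\le2^{-T}+\frac\epsilon8\sum_{j\ge0}(3/4)^j\le\epsilon.$$

With $j=T-t$, the number of labeled examples is
$$O\Big(T+\epsilon^{-2}\sum_{j\ge0}(4/9)^j\big(d+\log(1/\delta)+j\big)\Big)=O\Big(\frac{d+\log(1/\delta)}{\epsilon^2}\Big).$$
The same sum without $d$ bounds the batches. □

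**Proof of Observation 3.3.** Use $\Gamma=\{g\in\mathcal G:\min_{h\in\mathcal H}L^g_{S_1}(h)\le\lambda+\eta\}$. Let $\hat g$ be its largest element, and let $f\in\mathcal H$ minimize $L^{\hat g}_{S_1}$. By (F1), the joint strategic loss class has VC-dimension $O(d+d_1)$, so (F2) gives $L^{\hat g}(f)\le\lambda+2\eta$. If $g^*\in\Gamma$, then $f^{g^*}\le f^{\hat g}$. These are the only properties of $f$ and $\hat g$ that the previous proof needs. □

**Proof of Theorem 3.4.** Let $K=\lfloor1/(4\epsilon)\rfloor$ and $\mathcal X=\{0,\dots,K\}$, and let $\mathcal H$ be the class of thresholds $\mathbf 1[x>s]$. For $s\in[K]$, the graph $g_s$ has only the edges from $0$ to $1,\dots,s$. Give the point $0$ label $0$ and mass $2/3$. Give each other point label $1$ and mass $1/(3K)$.

Under $g_s$ we have $\mathrm{opt}\le s/(3K)$. A successful output has loss below $2/3$, so it rejects $0,\dots,s$. Since $\epsilon<1/(3K)$, it accepts every other point. Thus a successful output determines $s$.

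Let every moving agent choose the smallest accepted point. Fix the learner's randomness and all draws from $P$. Given the history, a round has at most two outcomes as $s$ varies, so there are at most $2^T$ outputs. For uniformly random $s$, the success probability is therefore at most $2^T/K$. Hence $2^T\ge K/2\ge1/(16\epsilon)$. □

### B.2. Batch Learning without an Order

#### B.2.1. Classes of Small Diameter

**Proof of Lemma 4.2.** Condition on everything used before some phase, and suppose that $h^*\in V$. We claim that with probability at least $1-\beta/J$, either the phase publishes a classifier that $\eta$-dominates $h^*$, or
$$h^*\in V'\quad\text{and}\quad\Phi(V')\le\Phi(V)-1.\tag{3}$$
By (F1), $0\le\Phi<J$ on nonempty sets. So (3) cannot hold in all $J$ phases, and the claim implies the lemma.

Let $f_j$ and $(z_{j1},\dots,z_{jm})$ be the classifier and the batch in round $j$ of the phase. The blocks are fresh and the agents are memoryless, so the $k$ rounds are independent. The $f_j$ are also identically distributed.

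If $f_j$ dominates $h^*$ with probability at least $1/16$, the claim follows from $(15/16)^k\le\beta/J$. Assume from now on that this probability is below $1/16$.

*Step 1: $h^*$ passes each round with probability at least $13/16$.*

Call a cell *split* by $x$ if its members disagree at $x$. Fix $n+1$ points, and let $\Pi$ be the set of patterns of $V$ on them. Let $s_i$ count the pairs of patterns that differ only in coordinate $i$. Deleting point $i$ leaves at least $|\Pi|/2$ cells, of which exactly $s_i$ are split by that point. By (F3), $\sum_is_i\le d|\Pi|$. By exchangeability, the expected fraction of the cells of a random block that are split by an independent $x\sim P_{\mathcal X}$ is at most $2d/(n+1)\le\rho$.

Choose a representative of each cell, independently of $x$. Suppose that $h^*(x)=1$ and that a cell contains a hypothesis rejecting $x$. Then either the cell is split by $x$, or its representative disagrees with $h^*$ at $x$. The assumption on $V_0$ now gives
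$$\mathbb E_{B,x}[h^*(x)\psi_{V,B}(x)]\le2\rho.$$
By Markov's inequality, $\mathbb E\,P(h^*=1,f_j=0)\le2\rho/\theta=\eta/16$. A second application shows that the first condition of Definition 4.1 fails with probability at most $1/16$.

Hence, with probability at least $7/8$, the first condition holds although $f_j$ does not dominate $h^*$. In that case
$$P\big((h^*)^{g^*}=0,\ f_j^{g^*}=1\big)>\eta.$$
Every agent in this set ends at a point that $f_j$ accepts and $h^*$ rejects, whichever destination it chooses. By the Chernoff bound, there are fewer than $\eta m/2$ such agents with probability at most $e^{-\eta m/8}<1/16$. This completes Step 1.

*Step 2: the survivors lie in a nonrandom set.*

Define
$$p(h)=\frac1k\sum_{j=1}^k\Pr[h\text{ passes round }j],\qquad V^+=\{h\in V:p(h)\ge1/2\}.$$
Under our conditioning, $V^+$ is not random. It contains $h^*$ by Step 1.

Whether $h$ passes a given round depends only on its values at $m$ points. On any $t\ge d$ pairs of a classifier and a batch, the pass indicators therefore have at most $(etm/d)^d$ patterns. So their VC-dimension is $O(d\log m)=O(d\log(1/\eta))$.

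By (F2), with probability at least $1-\beta/J$, the pass frequency of every $h\in V$ is within $1/16$ of $p(h)$. On this event, $h^*\in V'\subseteq V^+$. Since $\Phi$ is monotone, it remains to show that $\Phi(V^+)\le\Phi(V)-1$.

*Step 3: few cells meet $V^+$.*

For each block $B$ and each cell $A$ of $V$ on $B$, fix a hypothesis $w(B,A)\in A\cap V^+$. If this intersection is empty, let $w(B,A)$ be the constant $1$. For a random block $B$ and a uniformly random cell $A$, put
$$\alpha=\Pr[A\cap V^+\ne\emptyset]=\mathbb E_B\frac{\#(V^+,B)}{\#(V,B)},\qquad \nu(z)=\Pr[w(B,A)(z)=0].$$

Consider round $j$, with blocks $B_1,\dots,B_r$. For the analysis, draw an independent uniform cell $A_l$ for each $B_l$, and put $w_l=w(B_l,A_l)$. The $w_l$ are i.i.d. Define
$$\xi_j=\mathbb E\Big[\sup_{z\in\mathcal X}\Big|\nu(z)-\frac1r\sum_l\mathbf 1[w_l(z)=0]\Big|\ \Big|\ B_1,\dots,B_r\Big].$$
The sets $\{w:w(z)=0\}$, for $z\in\mathcal X$, have VC-dimension below $2^{d+1}$. This follows from (F5), because the constant $1$ lies in none of them. So (F2) and the choice of $r$ give $\mathbb E\xi_j\le\theta$.

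Given $B_l$, the probability that $w_l(z)=0$ is at most $\psi_{V,B_l}(z)$. Consequently, for all $z$ simultaneously,
$$f_j(z)=1\quad\Longrightarrow\quad\nu(z)\le\theta+\xi_j.$$
Applying this to the batch points yields
$$\Sigma:=\frac1k\sum_{j=1}^k\mathbb E\Big[\frac1m\sum_{i=1}^mf_j(z_{ji})\,\nu(z_{ji})\Big]\le2\theta.$$

For a lower bound, draw $(B,A)$ independently of the phase. Then $\Sigma$ is the expected fraction of pairs $(j,i)$ for which $f_j$ accepts $z_{ji}$ and $w(B,A)$ rejects it. For a fixed $w\in V^+$, this expected fraction is at least $p(w)\,\eta/2\ge\eta/4$. Hence $\Sigma\ge\alpha\eta/4$.

The two bounds give $\alpha\le8\theta/\eta=1/2$. By Jensen's inequality,
$$\Phi(V^+)-\Phi(V)\le\log_2\alpha\le-1,$$
which proves (3). □

#### B.2.2. General VC-Classes

**Proof of Theorem 4.3.** Put $\eta=\epsilon/12$ and $\beta=\delta/3$, with the other parameters as in Section 4.1. For the analysis, fix $(g_0,h^*)$ within $\eta$ of the infimum in (1). In its first round the learner publishes $0$ and collects all the clean data it will need.

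*Covering.* By (F1) and (F2), a clean sample of size $O((d+\log(1/\delta))/\rho^2)$ estimates all distances $P(h\ne h')$ within $\rho/2$, with probability $1-\delta/3$. By (F4), we can cover $\mathcal H$ with
$$M=\lfloor e(d+1)(8e/\rho)^d\rfloor$$
balls of empirical radius $\rho/4$, repeating balls if necessary. Each ball then has true diameter at most $\rho$.

*Exploration.* Run Algorithm 2 on each ball, using separate data. Let $\mathcal F$ be the list of all $N=MJk$ published classifiers. Apply Lemma 4.2 to a ball containing $h^*$. With probability $1-\delta/3$, some $f^*\in\mathcal F$ $\eta$-dominates $h^*$, and then
$$U(f^*,g_0,h^*)\le L^{g_0}(h^*)+P\big((h^*)^{g_0}=0,(h^*)^{g^*}=1\big)+2\eta.\tag{4}$$

*Selection.* Publish each $f\in\mathcal F$ once more, with batch size $n'=\lceil c(d+d_1+\log(N/\delta))/\eta^2\rceil$. Write
$$U(f,g,h)=L^g(h)+P(h=1,f=0)+P(h^g=0)-P(h^g=0,f^{g^*}=0).$$
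We estimate the four terms as follows.

- The first is estimated on the labeled sample.
- The second and third are estimated on an unused clean sample of size $n'$, which is independent of $\mathcal F$.
- The fourth is estimated by the fraction of points $z$ in the new batch for $f$ with $f(z)=0$ and $h^g(z)=0$. By Observation 2.3(a), this equals the empirical frequency of $\{h^g=0,f^{g^*}=0\}$ among the i.i.d. agents of that round.

Since $h^g=h\vee(h^g-h)$, (F1) shows that the functions $h^g$ and the joint strategic loss class have VC-dimension $O(d+d_1)$. Apply (F2), with a union bound over $\mathcal F$ for the terms that involve $f$. With probability $1-\delta/3$, all four estimates are within $\eta$ for every $(f,g,h)\in\mathcal F\times\mathcal G\times\mathcal H$. The first term does not involve $f$, so $O((d+d_1+\log(1/\delta))/\eta^2)$ labels suffice.

Output the classifier $f$ of a triple whose estimated $U$ is within $\eta$ of the infimum of the estimates. By Observation 2.3(b),
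$$L^{g^*}(f)\le U(f^*,g_0,h^*)+9\eta.$$
Together with (4) and the choice of $(g_0,h^*)$, this proves (1).

The learner uses $1+2N$ rounds, where $N=(1/\epsilon)^{O(d)}\log(1/\delta)$. Besides the covering sample, it uses $N(rn+m+n')+n'$ unlabeled points. These give the stated bounds.

For (a), take $g=g^*$ in (1). For (b), the bracket in (1) equals
$$P(h(x)\ne y)+P(h=0,h^{g^*}=1).$$
Each of these two events implies strategic loss $1$, so the bracket is at most $2L^{g^*}(h)$. □

**Proof of Corollary 4.4.** Keep $\eta=\epsilon/12$. Replace the cover by the single set $V_0$ of hypotheses that classify a labeled sample of size $n_0=O((d\log(1/\rho)+\log(1/\delta))/\rho)$ correctly. With probability $1-\delta/6$, all such hypotheses have classification error at most $\rho/2$ (Blumer et al., 1989).

Fix $h^*\in\mathcal H$ with $L^{g^*}(h^*)\le\min\{\rho/2,\ \delta/(6n_0)\}$. Then $h^*\in V_0$ with probability at least $1-\delta/6$. On these two events Lemma 4.2 applies.

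Explore $V_0$ and select as above, with $\mathcal G$ consisting of the edgeless graph. The right side of (4) is at most $\rho+2\eta\le3\eta$, so the output has loss at most $12\eta=\epsilon$. Now $N=Jk$ and $J=O(d\log(1/\epsilon))$, which gives the stated bounds. □

#### B.2.3. Lower Bounds

**Proof of Theorem 4.5.** Let $q$ be the power of two with $1/(32\epsilon)<q\le1/(16\epsilon)$, so that $q\ge256$. Suppose the learner sees at most
$$M_0=\tfrac14(32\epsilon)^{-d/2}<\tfrac14q^{d/2}$$
unlabeled points. Below, $K$ is a large integer, and $o(1)$ refers to $K\to\infty$, uniformly over such learners.

*Classes.* Let $Y=\mathbb F_q^d\times\mathbb F_q$. For $s\in\mathbb F_q^d$, let $W_s=\{(a,\langle a,s\rangle):a\in\mathbb F_q^d\}$. Let $\mu$ and $\mu_s$ be the uniform distributions on $Y$ and $W_s$. With new points $o$, $v$ and $t_s$, put
$$Z=[K]\cup\{o\}\cup\{t_s:s\in\mathbb F_q^d\},\qquad\mathcal X=Y\cup Z\cup\{v\},$$
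and fix a linear order on $\mathcal X$.

The class $\mathcal H$ consists of the hypotheses $h_s$, where $h_s$ accepts exactly $(Y\setminus W_s)\cup\{t_s,v\}$. A point $t_s$ is accepted by only one hypothesis, and all hypotheses agree on $[K]\cup\{o,v\}$. So a shattered set of size at least two lies in $Y$. In a consistent system of $d+1$ linear equations in $s$, one equation follows from the others. Hence $\mathrm{VC}(\mathcal H)\le d$.

For each $s$ and each $\phi:[K]\to W_s$, the class $\mathcal G$ contains the graph with
$$N(o)=\mathcal X,\qquad N(x)=(Z\setminus\{t_s\})\cup\{\phi(x)\}\quad\text{for }x\in[K],$$
and no other edges. Under $h_{s'}$, the set of moving points is $\{o\}$ if $s'=s$, and $\{o\}\cup[K]$ otherwise. Thus $d_1\le1$.

*Distribution.* The negative examples have mass $\frac1{4q}$ spread uniformly over $[K]$, and mass $\omega=\frac{q-1}{4q}$ at $o$. The positive examples have mass $\frac18$ spread uniformly over $Y$, and mass $\frac58$ at $v$. Choose the true graph by drawing $s$ uniformly and then drawing the values $\phi(x)$ independently from $\mu_s$. The hypothesis $h_s$ shows that $\mathrm{opt}\le\omega+\frac1{8q}$.

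*What success requires.* For a classifier $f$, let $R=Y\cap f^{-1}(0)$. Let $\mu_\phi$ be the law of $\phi(x)$ for uniform $x\in[K]$. Every $f$ loses at least $\omega$ on $\{o,v\}$, so
$$L^{g^*}(f)\ge\omega+\frac{\mu(R)}8+\frac{1-\mu_\phi(R)}{4q}.$$
Since $\epsilon\le\frac1{16q}$, success implies $\mu(R)\le\frac3{2q}\le\frac1{16}$ and $\mu_\phi(R)\ge\frac14$. With probability $1-o(1)$, the measures $\mu_\phi$ and $\mu_s$ are within $\frac1{16}$ in total variation. Success then implies
$$\mu_s(R)-\mu(R)\ge1/8.\tag{5}$$

For $s\ne s'$ we have $\mu(W_s\cap W_{s'})=q^{-2}$. The functions $q\mathbf 1_{W_s}-1$ are therefore orthogonal in $L^2(\mu)$, with squared norm $q-1$. Bessel's inequality gives, for every $R\subseteq Y$,
$$\sum_s(\mu_s(R)-\mu(R))^2\le q.\tag{6}$$
An output that is independent of $s$ thus satisfies (5) with probability at most $64q^{1-d}\le1/4$.

*Agents.* Positive agents cannot move. Negative agents follow this feasible, memoryless rule.

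- If $f$ accepts a point of $Z$, let $u$ be the first such point. If $u\neq t_s$, all rejected negative agents move to $u$. If $u=t_s$, each of them moves to its first reachable accepted point, if there is one.
- If $f$ rejects all of $Z$, an agent $x\in[K]$ has *target* $\phi(x)$, and an agent at $o$ draws a fresh target uniformly from $Y\setminus W_s$. An agent whose target is accepted moves there. Otherwise an agent in $[K]$ stays, and an agent at $o$ moves to the first accepted point, if there is one.

*Indistinguishability.* With probability at least $1-M_0^2/K$, no element of $[K]$ is drawn twice in the batches. At a cost of $o(1)$ in the joint law of $s$ and the output, we may therefore give each draw from $[K]$ a fresh target from $\mu_s$. A negative agent then has a uniform target in $Y$, and it lies in $[K]$ exactly when its target lies in $W_s$.

Compare this with a null process that does not involve $s$. In the first case above, all rejected negative agents move to $u$. In the second case, a negative agent has a uniform target and independently lies in $[K]$ with probability $1/q$.

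Fix $f$ and compare the laws of one observation. In the first case they differ for at most one value of $s$. In the second case they differ only in how agents with rejected targets are divided between $[K]$ and $o$. Their total variation distance is then at most $|\mu_s(R)-\mu(R)|/(4q)$. By (6) and the Cauchy–Schwarz inequality, the distance averaged over $s$ is at most $q^{-d/2}$ in both cases.

The distance between full transcripts is at most the sum of the one-observation distances, averaged over the null history. That history is independent of $s$, so the distance averaged over $s$ is at most $M_0q^{-d/2}$. The success probability is therefore at most
$$\tfrac14+M_0q^{-d/2}+o(1),$$
which is below $1/2$ for large $K$. □

**Proof of Theorem 4.6.** Let $\mathcal X=\mathbb N\cup\{v,w\}$ and $\mathcal H=\{0,\mathbf 1_{\{v\}}\}$. Put $a=1/(2+\sqrt2)$ and $\epsilon=(\sqrt2-\kappa)a/2$.

Given a learner, take $K$ large and draw $\sigma:[K]\to\{0,1\}$ uniformly. Every point of $[K]\cup\{w\}$ has edges to all of $[K]$. In addition, $x\in[K]$ has an edge to $v$ if $\sigma(x)=1$. A moving agent chooses its first reachable accepted point in a fixed order.

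The marginal has mass $2a$ spread uniformly over $[K]$, mass $a$ at $w$, and mass $(\sqrt2-1)a$ at $v$. The point $w$ is negative and $v$ is positive. The label of $x\in[K]$ is $\sigma(x)$ in World 1 and $1-\sigma(x)$ in World 0.

With probability $1-o(1)$ as $K\to\infty$, each label has mass $a+o(1)$ on $[K]$. Up to $o(1)$, the following then hold.

- A classifier that accepts a point of $[K]$ loses at least $2a$ in both worlds.
- A classifier that rejects $[K]\cup\{v\}$ loses at least $\sqrt2a$ in both worlds, and the constant $0$ attains this value.
- A classifier that rejects $[K]$ and accepts $v$ loses at least $2a$ in World 0, whereas $\mathbf 1_{\{v\}}$ loses $a$ in World 1.

We have $\kappa a+\epsilon<\sqrt2a$ and $\kappa\sqrt2a+\epsilon<2a$. So success requires an output of the third kind in World 1, and forbids such an output in World 0.

With probability $1-o(1)$, no element of $[K]$ in the labeled sample is drawn again in a batch. Condition on any such draws. Flipping $\sigma$ on the labeled points preserves its distribution, and it turns the learner's entire view in one world into the identical view in the other. The two output distributions are therefore within $o(1)$ in total variation. The two success probabilities sum to at most $1+o(1)$, so they cannot both be at least $2/3$. □
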